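# THE PRICE OF IDENTIFIABILITY IN DEEP EVIDENTIAL REGRESSION: MINIMAX RATES AND A DEPTH THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The predictive law of Deep Evidential Regression (DER) depends on the evidence $\nu$ and the scale $\beta$ only through one product. Softplus heads were recently shown to make the two factors identifiable. We determine, up to logarithmic factors, how much data is needed to separate them in a jointly trained ReLU network of width $W$ and depth $L$. With evidence shared across inputs, the minimax sample size is $W^5$ for one hidden layer and $W^{4L+2}$ for deeper networks. With per-input evidence, on regular classes, it is $W^7$ and $W^{6L+2}$. The predictive law itself is learned from about $W^2L^2$ examples. Maximum likelihood attains these rates, and no loss, regularizer or optimizer improves the exponents. The cost also appears outside worst cases: in wide, deep networks, every fixed heteroscedastic truth with shared evidence has a sharp detection threshold at $W^{(4+o(1))L}$ examples. The minimax rates extend to gauge-fixed multivariate DER and to presence-only models.

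## 1 INTRODUCTION

Deep Evidential Regression (DER; Amini et al., 2020) reports epistemic uncertainty through an evidence parameter $\nu$. The likelihood of a label sees $\nu$ only through $\beta(1+1/\nu)$, so unrestricted outputs do not determine it (Meinert et al., 2023; Jürgens et al., 2024). Anonymous (2026) showed that the architecture can remove this ambiguity. Affine softplus heads on fixed, full-dimensional features are identifiable unless both are constant.

The purpose of such a result is to justify reading the evidence as something learned from data. That reading also requires different evidence values to be distinguishable at the available sample size. Anonymous (2026) leave finite-sample rates open, and their theory does not cover learned features. We determine the rates when all weights of a ReLU network are learned.

One identity shows where the information lies. Write $\ell=\log(\beta(1+1/\nu))$. If $\nu$ is shared across inputs, then along any segment on which the network is affine and $\beta$ is nonconstant,

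$$\frac{\beta}{e^\beta-1}=1+\frac{\ell''}{(\ell')^2}.\tag{1}$$

Shared evidence is therefore encoded in the second derivative of the noise level between the kinks of the network. Per-input evidence requires the third derivative. The kinks can be $W^{-L}$ apart and their positions are unknown. We find the statistical cost of both facts.

Our contributions are:

- **Minimax rates at every depth.** We prove upper and lower bounds that match up to $(\log n)^{3/2}$ (Theorem 3.1 and Table 1). The lower bound applies to all estimators and uses networks with bounded values and slopes.
- **A threshold at every fixed truth.** Below $W^{(4-o(1))L}$ examples, any fixed model is indistinguishable from one with any other prescribed evidence function compatible with the output range (Theorem 3.2). For shared evidence the constant $4$ is exact (Theorem 3.3).
- **Extensions.** The rates hold for multivariate DER and for presence-only data (Corollary 3.4). In the worst case, freezing the trunk leaves the exponential cost in place (Proposition 4.1).

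Table 1: Sample size for accuracy $\varepsilon$, omitting logarithms and a factor $\varepsilon^{-2}$. The first row is an upper bound. The others are matching upper and lower bounds on regular classes.

| Target | $L=1$ | $L\ge2$ |
|---|---|---|
| Predictive law | $W$ | $W^2L^2$ |
| Global evidence $\nu$ | $W^5$ | $W^{4L+2}$ |
| Per-input evidence $\nu(x)$ | $W^7$ | $W^{6L+2}$ |

Section 2 sets up the problem, Section 3 states the results, and Section 4 draws consequences for training. The appendices contain the full proofs.

## 2 Problem and Prior Work

### 2.1 DER parameterization

The input law $P_X$ has a density on $[0,1]^d$ bounded above and below by positive constants. A *model of size $(W,L)$* is a ReLU network with $L$ hidden layers of width $W$ and four affine outputs $(\gamma,\bar\alpha,A,B)$. Each output takes values in $[-R,R]$ on the cube. The weights are otherwise unrestricted.

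With $s(t)=\log(1+e^t)$, set $\alpha=1+s(\bar\alpha)$, $\nu=s(A)$ and $\beta=s(B)$. The Student-$t$ predictive density is

$$p(y\mid x)=\frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha)\sqrt{2\pi e^{\ell}}}\Big(1+\frac{(y-\gamma)^2}{2e^{\ell}}\Big)^{-\alpha-1/2},\qquad \ell=f(B)+g(A),\tag{2}$$

where $f=\log s$ and $g=\log(1+1/s)$. We observe $n\ge2$ independent pairs from an unknown model.

### 2.2 Evidence regimes and recovery target

Let $\mathcal M_3$ be the class of all models of size $(W,L)$. Let $\mathcal M_2$ be the subclass with constant $A$, that is, with global evidence. The index $r\in\{2,3\}$ is the order of the derivative that carries the evidence.

We measure error by the upper quartile over inputs:

$$\operatorname{err}(\hat\nu,\nu)=\min\{\varepsilon\ge0:\ P_X(|\hat\nu-\nu|>\varepsilon)\le1/4\}.$$

For constants this is $|\hat\nu-\nu|$. A lower bound for it is also a lower bound, up to a constant, for every $L^p$ loss. The *minimax error* $\mathcal E_n(\mathcal C)$ is the infimum of those $\varepsilon$ for which some estimator has $\operatorname{err}\le\varepsilon$ with probability at least $3/4$ under every model in $\mathcal C$. Estimators may be randomized and may know $P_X$. *Maximum likelihood over $\mathcal C$* means a measurable choice of a model whose log-likelihood is within $1$ of the supremum.

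**Notation.** Throughout, $W\ge2$, $1\le L\le W$, and

$$N=W^L,\qquad m=W^{\min(L,2)},\qquad \eta_n=L\sqrt{\frac{m\log W\,\log n}{n}}.$$

A model has at most $(W+1)^L\le eN$ affine pieces along any line, and it has $O(mL)$ weights. We write $\|\cdot\|_1$ for the $L^1(P_X)$ norm and $d_H^2(p,q)=1-\int\sqrt{pq}$. Positive constants $c,C$ may depend on $d$, $R$, the density bounds and the set $\mathcal K$ defined below. They never depend on $W$, $L$ or $n$.

### 2.3 Prior work and our positioning

Table 2: Results on the evidence parameter.

| Work or result | Setting | Conclusion |
|---|---|---|
| Meinert et al. (2023); Jürgens et al. (2024) | Unrestricted outputs | Not identifiable |
| Bengs et al. (2023) | Second-order scoring rules | Faithful uncertainty cannot be elicited |
| Anonymous (2026) | Softplus heads, fixed features | Identifiable from the exact predictive law |
| Theorem 3.1 | Learned ReLU features, $n$ examples | Minimax rate up to logarithms |
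| Theorems 3.2 and 3.3 | Any fixed truth, growing architecture | Threshold at $W^{(4+o(1))L}$, sharp for global evidence |

**Identifiability in DER.** The closest work is Anonymous (2026). The two evidence regimes, the multivariate gauge and the observation that softplus breaks the scaling symmetry are theirs. They also observe numerically that recovery can be slow. Wang (2026) resolves the ambiguity with an independent physical measurement. We know of no earlier minimax rate for evidence that is identified by the architecture.

**Identification by functional form.** In presence-only data, prevalence is identified only by the shape of the logistic link. Ward et al. (2009) and Hastie & Fithian (2013) argued that such identification is fragile. Corollary 3.4 quantifies this for a neural index.

**Techniques we borrow.** Lower bounds by moment matching go back to Lepski et al. (1999) and Cai & Low (2011). The nearest analogue of our construction is the estimation of a null location when a fixed fraction of means is shifted (Kotekal & Gao, 2024). Here the shifts must be produced by the knots of a continuous network acting through nonlinear heads. We also use sawtooth networks (Telgarsky, 2016), the spline representation of Daubechies et al. (2022), and differentiation of a Poisson expectation in its intensity (Molchanov & Zuyev, 2000).

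**Approximation.** Counting pieces against curvature is a standard argument (Yarotsky, 2017; Safran & Shamir, 2017). Fast ReLU approximation of analytic functions is also well studied; see Lai et al. (2026). Appendix D proves the version we need using digit extraction (Bartlett et al., 2019) and digit-by-digit rotation (Volder, 1959).

## 3 Theory

### 3.1 Minimax rates

Constant heads are not identifiable, so a uniform rate needs a nondegeneracy condition. We impose it along the first input coordinate.

The *state* of a model at $x$ is $z=(A,B,a,b)$, where $a=\partial_1A$ and $b=\partial_1B$. For $r=2$ we have $a=0$ and drop that coordinate, so $z\in\mathbb R^{r+1}$ in both regimes. Put

$$\ell_z(t)=f(B+bt)+g(A+at),\qquad J(z)=(J_0,\dots,J_r),\qquad J_i=\ell_z^{(i)}(0).$$

**Definition 3.1** (Regular classes). A set $\mathcal K\subset[-R,R]^2\times\mathbb R^{r-1}$ is *admissible* if it is compact, has nonempty interior, and is invariant under $(a,b)\mapsto(-a,-b)$. It is *regular* if, in addition, $J$ is injective on $\mathcal K$ and has invertible derivative there. The class $\mathcal M_r(\mathcal K)$ consists of the models in $\mathcal M_r$ whose state lies in $\mathcal K$ almost everywhere.

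**Proposition 3.1** (Regular sets). *For $r=2$, every admissible set avoiding $b=0$ is regular. For $r=3$, almost every state with $|A|,|B|<R$ is interior to a regular set, and so is every such state with $a=0$ and $b\ne0$.*

**Theorem 3.1** (Minimax rate for the evidence). *Let $r\in\{2,3\}$ and let $\mathcal K$ be regular. There are constants $c,C,W_0$ such that, for all $W\ge W_0$, $1\le L\le W$ and $n\ge2$,*

$$c\min\Big\{1,\ N^r\sqrt{\frac{m}{n\log W}}\Big\}\ \le\ \mathcal E_n\big(\mathcal M_r(\mathcal K)\big)\ \le\ C\min\{1,\ N^r\eta_n\}.$$

*Maximum likelihood over $\mathcal M_r(\mathcal K)$ attains the upper bound. The lower bound holds for every admissible $\mathcal K$, even when $\gamma$ and $\alpha$ are known.*

If the minimum on the left is below $1$, then $L\log W\le\log n$. The two sides therefore always agree within a factor $C(\log n)^{3/2}$. A small error $\varepsilon$ requires $mN^{2r}/\varepsilon^2$ examples up to logarithms, which gives Table 1.

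*Proof sketch.* Maximum likelihood estimates $\ell$ at rate $\eta_n$. Most inputs lie on affine pieces of length at least $c/N$. Reading $r$ derivatives from such a piece multiplies the error by $N^r$.

For the lower bound, shifting the evidence by $\delta$ adds a drift of size $O(\delta)$ to $\ell^{(r)}$, while a knot adds a point mass. Fixed knots can cancel the drift on average over each cell of length about $1/N$. This gives the bound $N^r/\sqrt n$.

The remaining factor comes from hiding the drift in a Poisson process of knots. We choose two jump measures whose first moments differ by exactly the drift and whose higher moments agree up to order $\log m$. A feedback argument then realizes the resulting random functions, to negligible error, by continuous softplus networks. Full proofs are in Appendices B and C. □

**Per-input evidence without regularity.** Regularity fixes the exact exponent. Exponential growth in depth holds without it.

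**Proposition 3.2.** *If $r=3$ and $\mathcal K$ is admissible and avoids $(a,b)=(0,0)$, then $\mathcal E_n(\mathcal M_3(\mathcal K))\le CN\eta_n^{1/q}$ for some $q=q(\mathcal K)$. Hence the sample size for a fixed small accuracy is $W^{\Theta(L)}$.*

### 3.2 The threshold at a fixed truth

For $L\ge3$, the hard instances in Theorem 3.1 oscillate rapidly with small amplitude. One might hope that a simple, strongly heteroscedastic truth is much easier. The next two results show that its cost is still exponential in the depth of the *fitted* architecture.

**Theorem 3.2** (Imitation with prescribed evidence). *Fix a model $\theta$ of size $(W_1,L_1)$ and a ReLU network $\tilde A$ of the same size. Suppose $\tilde A$ and $B^\dagger=f^{-1}(\ell-g(\tilde A))$ take values in $[-R,R]$. There is a constant $C$, depending also on $W_1$, with the following property. Whenever $L\ge L_1+3$ and $W\ge C(L\log W)^6$, some model $\tilde\theta$ of size $(W,L)$ has evidence exactly $s(\tilde A)$ and*

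$$d_H(P_\theta,P_{\tilde\theta})\le C\Big(\frac{C(L\log W)^6}{W}\Big)^{2(L-L_1-2)}.$$

Here $P_\theta$ is the law of one pair $(X,Y)$. For a global model define

$$V=\max_{i\le d}\int_{[0,1]^d}|\partial_iB|^{2/3}\,dx,$$

which is positive exactly when $\beta$ is nonconstant.

**Theorem 3.3** (Sharp threshold for global evidence).

*(a) For every truth in $\mathcal M_2$ with $V>0$, maximum likelihood over all of $\mathcal M_2$ satisfies $|\hat\nu-\nu|\le CV^{-3}N^2\eta_n$ with probability at least $1-1/(4n)$.*

*(b) Fix a global model $\theta$ with $V>0$ and outputs in $(-R,R)$, a sufficiently small $\varepsilon>0$, and any $\xi>0$. Consider testing $\theta$ against all models in $\mathcal M_2$ whose evidence differs from $\nu$ by at least $\varepsilon$. Let $L\to\infty$ with $\log L=o(\log W)$. The optimal sum of the two worst-case error probabilities tends to $1$ if $n\le W^{(4-\xi)L}$, and to $0$ if $n\ge W^{(4+\xi)L}$.*

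Proofs are in Appendix D. By part (a), the global rate in Theorem 3.1 also holds on each class $\{V\ge v\}$ with $v>0$, with no pointwise restriction on slopes.

### 3.3 Multivariate and presence-only models

In gauge-fixed multivariate DER (Anonymous, 2026), the target lies in $\mathbb R^p$ and the evidence is $\kappa=s(A)$. The prior scale matrix is $s(B)S$, where $S$ is positive definite with $\operatorname{tr}S=p$. We take the location, degrees of freedom and shape $S$ to be smooth functions of a fixed number of further outputs in $[-R,R]$.

In the presence-only model, $Y\in\{0,1\}$ and $P(Y=1\mid x)=\sigma(A)\sigma(B(x))$. Here $\sigma$ is the logistic function and the constant $\sigma(A)$ is the detection rate.

**Corollary 3.4.** *For fixed $p$, Theorem 3.1 holds for $\kappa$ in multivariate DER with $r\in\{2,3\}$. It holds with $r=2$ for the detection rate in the presence-only model, for every admissible $\mathcal K$ avoiding $b=0$.*

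## 4 CONSEQUENCES FOR TRAINING

**Frozen features.** Anonymous (2026) freeze the trunk before fitting the evidential heads. In the worst case this leaves the factor $N^r$ in place.

**Proposition 4.1.** *Let $\mathcal K$ be admissible and $W\ge W_0$. For every $n$ there is a trunk of size $(W,L)$ such that, even with this trunk known, the minimax error over its heads in $\mathcal M_r(\mathcal K)$ is at least $c\min\{1,N^r/\sqrt n\}$.*

**Regularizers and reproducibility.** Any training pipeline is a randomized estimator. In the regime of Theorem 3.3(b), below the threshold, its output has asymptotically the same distribution under $\theta$ as under each imitator from Theorem 3.2. If the reported evidence concentrates across runs, it concentrates at the same place for all these different truths. Agreement across seeds therefore cannot certify recovery.

**Evidence and estimation error.** At the sample size $mN^{2r}$, Lemma B.2 already determines the regression function to accuracy $N^{-r}$, up to logarithms. The reported epistemic variance $\beta/(\nu(\alpha-1))$ is bounded below by a constant on our classes. By the time that variance can be learned, it is far larger than the remaining error in the mean.

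## 5 Conclusion

Softplus heads identify the evidence through second or third derivatives of the predictive scale inside the linear pieces of a ReLU network. Recovering it costs the fourth or sixth power of the number of pieces, times the number of free knots. Maximum likelihood is optimal up to logarithms, so no other objective can lower these exponents. Faster recovery needs a smaller model class or information beyond the labelled sample.

**Limitations and open questions.** The results are theoretical, and we report no experiments. Constants are not tracked, the input dimension is fixed, and a logarithmic gap remains. The upper bounds assume global likelihood maximization. The exact per-input exponent is proved only on regular classes and may be larger elsewhere. The imitators in Theorem 3.2 use large weights. Sharp rates for smooth activations remain open.

## AI use statement

An AI system produced this manuscript, including its proofs. The proofs have not been machine-checked.

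# A SYMBOL MAP

| Symbol | Meaning |
|---|---|
| $A,B$; $a,b$ | Preactivations of $\nu,\beta$; their slopes |
| $\ell=f(B)+g(A)$ | Logarithm of the predictive product |
| $r$ | $2$ for global evidence, $3$ for per-input evidence |
| $N$; $m$; $\eta_n$ | Order of the number of pieces; of free knots; prediction rate |
| $D,M,h$ | Folded interval length, number of cells, cell length |
| $\delta$; $k$ | Evidence shift; number of matched moments |

# B FULL PROOFS: UPPER BOUNDS

We use one compactness fact twice.

$(*)$ *Suppose a $C^1$ map $\Psi$ from an open subset of Euclidean space to a Hilbert space is injective on a compact set and has injective derivative there. Then $\|\Psi(u)-\Psi(v)\|\ge c|u-v|$ on that set.*

Otherwise, take convergent pairs along which the ratio tends to zero. Their limits coincide by injectivity, and the derivative at the common limit then annihilates a unit vector.

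**Proof of Proposition 3.1.** We have $f'>0$ and $g'<0$. Since $1/f'=s(B)(1+e^{-B})$,

$$\chi(B):=-\frac{f''}{f'^2}=\Big(\frac1{f'}\Big)'=1-e^{-B}s(B)=\int_0^\infty\sigma(B-v)e^{-v}\,dv.\tag{3}$$

Thus $\chi>0$ and $\chi'>0$. Also $\chi$ is log-concave, being a convolution of log-concave functions.

For $r=2$ and $b\neq0$, we have $\chi(B)=-J_2/J_1^2$, which is (1). This determines $B$. Then $b=J_1/f'(B)$ and $A=g^{-1}(J_0-f(B))$, so $J$ has a smooth inverse.

For $r=3$ and $a=0$, direct differentiation gives

$$\det DJ=\pm g'^2b^4\,(3f'''^2-2f''f'''').$$

The last factor is $-2f''^2$ times the Schwarzian derivative of $f'$. By Möbius invariance, that Schwarzian equals the one of $1/f'$, which is $(\log\chi)''-\frac12((\log\chi)')^2<0$. Hence the analytic function $J_1\det DJ$ is nonzero when $a=0$ and $b\ne0$, and therefore almost everywhere.

At a state where it is nonzero, take a small closed ball and its reflection. The map $J$ is injective with invertible derivative on each, and $J_1$ has opposite signs on the two. Their union is regular. □

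Write $\vartheta=(\gamma,\alpha,\ell)$. All models take values in one compact box $\Theta$, on which $\alpha>1$.

**Lemma B.1** (Likelihood).

*(i) $d_H(p_\vartheta,p_{\vartheta'})\ge c|\vartheta-\vartheta'|$ on $\Theta$.*

*(ii) $\int\sup_\Theta|\nabla_\vartheta p_\vartheta|\,dy<\infty$.*

*(iii) Hold $\gamma,\alpha$ fixed. For every real $\ell$, the ratio $p_{\ell+\zeta}/p_\ell$ extends holomorphically to $|\zeta|\le1$ and is bounded there by $C$. On this disc, $\int|p_{\ell+\zeta}|\,dy\le1+C|\zeta|^2$. For real $\zeta$, $d_H(p_{\ell+\zeta},p_\ell)\le C|\zeta|$.*

*Proof.* Near $\Theta$ we have $p_\vartheta\le C(1+|y|)^{-3}$ and $|\nabla\log p_\vartheta|\le C\log(2+|y|)$. This gives (ii) and shows that $\vartheta\mapsto\sqrt{p_\vartheta}\in L^2$ is $C^1$.

The mode, tail exponent and peak height determine $\vartheta$. The three scores are linearly independent: the $\gamma$-score is odd about $\gamma$, the $\ell$-score is even, bounded and nonzero, and the $\alpha$-score is even and unbounded. Now $(*)$ gives (i).

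For (iii), put $u=(y-\gamma)^2/(2e^\ell)$. The ratio is

$$\varrho(\zeta)=e^{-\zeta/2}\Big(\frac{1+ue^{-\zeta}}{1+u}\Big)^{-\alpha-1/2}.$$

The bracket is a convex combination of $1$ and $e^{-\zeta}$, so it stays in a fixed compact subset of the right half-plane. Thus $\varrho$ is holomorphic and bounded, and $|\varrho-1|\le C|\zeta|$ by the Schwarz lemma. The identity $\int\varrho\,p_\ell=1$ extends from real to complex $\zeta$. Hence

$$\int|\varrho|^2p_\ell=1+\int|\varrho-1|^2p_\ell\le1+C|\zeta|^2.$$

Cauchy–Schwarz gives the integral bound. The Hellinger bound follows because $d_H^2$ is at most $1$ and at most the chi-square divergence. □

**Lemma B.2** (Prediction). *For any $\mathcal C\subset\mathcal M_3$ containing the truth, maximum likelihood over $\mathcal C$ satisfies $\|\hat\vartheta-\vartheta\|_1\le C\eta_n$ with probability at least $1-1/(4n)$.*

*Proof.* ReLU networks with $P$ weights and depth $L$ have pseudodimension $O(PL\log P)$ (Bartlett et al., 2019), here $O(mL^2\log W)$. A bounded class of pseudodimension $v$ has, on any $n$ points, a sup-norm $\epsilon$-net of size at most $(Cn/\epsilon)^v$ (Anthony & Bartlett, 1999, Theorem 12.2).

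Condition on the inputs. The possible vectors of predictive parameters at $X_1,\dots,X_n$ have an $n^{-2}$-net $\{(\vartheta_i^j)_{i\le n}\}_j\subset\Theta^n$ of log-cardinality at most $Cn\eta_n^2$. Let $p_i$ be the true density at $X_i$. Let $u_i^j$ be the supremum of $p_{\vartheta'}$ over $\vartheta'\in\Theta$ within $n^{-2}$ of $\vartheta_i^j$. By Lemma B.1(i), (ii) and Cauchy–Schwarz,

$$\mathbb E\sqrt{u_i^j(Y_i)/p_i(Y_i)}\le1-c|\vartheta_i^j-\vartheta(X_i)|^2+C/n.$$

Markov's inequality and a union bound show that, with probability at least $1-1/(8n)$, every $j$ satisfies

$$\tfrac12\sum_i\log\frac{u_i^j(Y_i)}{p_i(Y_i)}\le-c\sum_i|\vartheta_i^j-\vartheta(X_i)|^2+Cn\eta_n^2.$$

For the net point nearest the estimator, the left side is at least $-1/2$. So the empirical mean of $|\hat\vartheta-\vartheta|$ is at most $C\eta_n$.

The bounded functions $|\tilde\vartheta-\vartheta|$, with $\tilde\vartheta$ ranging over $\mathcal C$, obey the same covering bound. By symmetrization, the finite-class maximal inequality and bounded differences, their empirical and population means differ uniformly by at most $C\eta_n$, with probability at least $1-1/(8n)$. □

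**Lemma B.3** (Stability). *If $\mathcal K$ is regular, any two models in $\mathcal M_r(\mathcal K)$ satisfy $\operatorname{err}(\tilde\nu,\nu)\le CN^r\|\tilde\ell-\ell\|_1$.*

*Proof.* Let $h=h_0/N$ for a small constant $h_0$. Call $x$ *good* if the segment $x+[0,h]e_1$ lies in the cube, both networks are affine on it, and their states $z,\tilde z$ at $x$ lie in $\mathcal K$. Each network has at most $eN$ pieces on each line. The other points therefore have Lebesgue measure at most $2eh_0$, and probability at most $1/8$ for small $h_0$.

At a good point, Taylor's theorem gives

$$\ell_{\tilde z}(t)-\ell_z(t)=\sum_{i\le r}\big(J_i(\tilde z)-J_i(z)\big)\frac{t^i}{i!}+O\big(|\tilde z-z|\,t^{r+1}\big).$$

By equivalence of norms on polynomials of degree at most $r$, and by $(*)$ applied to $J$,

$$\frac1h\int_0^h|\tilde\ell-\ell|(x+te_1)\,dt\ \ge\ (ch^r-Ch^{r+1})|\tilde z-z|\ \ge\ c'h^r|\tilde\nu(x)-\nu(x)|.$$

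The integral of the left side over good $x$ is at most $C\|\tilde\ell-\ell\|_1$. Markov's inequality at level $1/8$ finishes the proof. □

Lemmas B.2 and B.3, with the boundedness of $\nu$, prove the upper bound in Theorem 3.1.

**Proof of Proposition 3.2.** Enlarge $\mathcal K$ to the product of $[-R,R]^2$ and a closed annulus avoiding $0$. The function

$$I(z,\tilde z,h)=\int_0^1(\ell_{\tilde z}-\ell_z)^2(hu)\,du$$

is real-analytic. If it vanishes with $h>0$, then $\ell_z=\ell_{\tilde z}$ on $\mathbb R$. Lemma B.3 of Anonymous (2026) states that $z\mapsto\ell_z$ is injective on $\{(a,b)\ne0\}$, so $z=\tilde z$.

The Łojasiewicz inequality says that continuous subanalytic functions on a compact subanalytic set with $\phi^{-1}(0)\subset\psi^{-1}(0)$ satisfy $|\psi|^q\le C|\phi|$ for some $q$ (Bierstone & Milman, 1988, Theorem 6.4). Hence, for $0<h\le1$,

$$(h|\tilde z-z|)^q\le CI\le\frac{C'}h\int_0^h|\ell_{\tilde z}-\ell_z|\,dt.$$

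Integrating over good points as above gives $\operatorname{err}\le CN\|\tilde\ell-\ell\|_1^{1/q}$. Apply Lemma B.2 and the lower bound of Theorem 3.1. □

# C FULL PROOFS: MINIMAX LOWER BOUND

Fix $\gamma=\bar\alpha=0$. We choose, in order, a ball $U$, a large integer $k_0$, small constants $c_1$ and $\delta_0$, and a large $W_0$. The *jet* of a function means its derivatives of orders $0,\dots,r-1$.

**Step 1: coordinates.** Put $\Xi(z)=(A,j)$ with $j=(J_0,\dots,J_{r-1})$. Up to sign, its Jacobian is $f'^2$ for $r=2$ and $2f'(g'f''b-f'g''a)$ for $r=3$. Since $f'g'f''$ never vanishes, the Jacobian is nonzero at some interior point $z_0$ of $\mathcal K$. Fix a closed ball $U$ about $\Xi(z_0)$ on which $\Xi$ has a smooth inverse with values in $\mathcal K$.

In these coordinates, an affine path $t\mapsto(A(t),B(t))$ obeys

$$A'=\mathsf a(A,j),\qquad \ell^{(r)}=\mathsf H(A,j),\tag{4}$$

where $\mathsf a,\mathsf H$ are smooth and $\mathsf a\equiv0$ for $r=2$. Changing only the coordinate $\ell^{(r-1)}$ preserves $A$ and $\ell$, and hence $B$. Prescribing finitely many jumps of $\ell^{(r-1)}$ therefore defines a *continuous* piecewise affine path, as long as its coordinates stay in $U$.

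**Step 2: folding.** Set

$$D'=W^{-\max(L-2,0)},\qquad D=D'/k_0,\qquad M=\lfloor c_1m\rfloor,\qquad h=D/M\asymp1/N.$$

Let $T(x)=\operatorname{dist}(x_1,2D\mathbb Z)$. Then $\partial_1T=\pm1$ almost everywhere, and $T(X)$ has density at most $C/D$ on $[0,D]$.

**Lemma C.1.** *Take four continuous piecewise affine functions on $[0,D]$ with at most $103M$ knots each. Their compositions with $T$ are affine outputs of one trunk of size $(W,L)$.*

*Proof.* For $u\in[0,W\rho]$,

$$\operatorname{dist}(u,2\rho\mathbb Z)=u_++2\sum_{i=1}^{W-1}(-1)^i(u-i\rho)_+.$$

Iterating, the first $\max(L-2,0)$ layers compute $\operatorname{dist}(x_1,2D'\mathbb Z)$. Each desired output is a function of this quantity with at most $k_0(103M+1)$ knots.

Give each output width $W'=\lfloor W/4\rfloor$ in the remaining layers. One hidden layer realizes any continuous piecewise affine function with $W'-1$ knots. For $W'\ge8$, two hidden layers realize any such function with $(W'-2)\lfloor(W'-2)/6\rfloor$ knots (Daubechies et al., 2022, Theorem 3.1). This suffices when $c_1$ is small. □

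**Step 3: the drift and its splines.** Let $0<\delta\le\delta_0$. Let $A_0,\ell_0,j_0$ belong to the affine path with initial state $z_0$. Let $A_1$ solve

$$A_1'=\mathsf a(A_1,j_0),\qquad A_1(0)=A_0(0)+\delta.$$

For large $k_0$ and small $\delta_0$, both curves $(A_\tau,j_0)$, $\tau\in\{0,1\}$, stay in the concentric ball of half the radius of $U$ on $[0,D]$. Grönwall's inequality gives

$$\delta/2\le A_1-A_0\le2\delta.\tag{5}$$

The drift $\Delta=\mathsf H(A_1,j_0)-\mathsf H(A_0,j_0)$ satisfies $|\Delta|\le C\delta$.

Divide $[0,D]$ into $M$ cells of length $h$. Place $r$ equally spaced *fixed knots* inside each cell. For functions, and likewise for jets, use the norm

$$\|F\|_*=\sup_t\max_{i<r}h^{i-r+1}|F^{(i)}(t)|.$$

It dominates every entry of the jet, and $|F|\le h^{r-1}\|F\|_*$.

The polynomials $(t-t_i)^{r-1}$ at $r$ distinct points $t_i$ form a basis of the polynomials of degree less than $r$. So jumps of the $(r-1)$st derivative at the fixed knots can cancel any jet at the right end of a cell, in exactly one way. Rescaling to a unit cell gives two kinds of spline, each with zero jet at the right end:

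- For a jet $v$, the spline $Z^v$ has jet $v$ at the left end. Its $r$th derivative consists of masses at the fixed knots, and $\|Z^v\|_*\le C\|v\|_*$.
- For $t$ inside a cell, the spline $Z_t$ has zero jet at the left end. Its $r$th derivative is a unit mass at $t$ plus masses at the fixed knots, and $\|Z_t\|_*\le C$.

Extend $Z_t$ by zero and define

$$G_t=h\Delta(t)Z_t,\qquad \bar G=\frac1h\int_0^DG_t\,dt.$$

Then $\|G_t\|_*$ and $\|\bar G\|_*$ are at most $C\delta h$. Moreover, $\bar G^{(r)}$ equals $\Delta$ plus masses at the fixed knots.

**Step 4: hiding the drift in random knots.** Let $k=\lceil\log(100M)\rceil$. Bernstein's inequality gives $|Q'(0)|\le\sup_{[-k,k]}|Q|$ for polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-k,k]$ with total variation at most $1$ such that

$$\int Q\,d\lambda=Q'(0)\qquad\text{whenever }\deg Q\le k.\tag{6}$$

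For $\tau\in[0,1]$, let $\{(t_i,w_i)\}$ be a Poisson process on $[0,D]\times[-k,k]$ with intensity

$$\mu_\tau=h^{-1}dt\otimes\big((1-\tau)\lambda^++\tau\lambda^-\big).$$

Define the random function

$$F_\tau=\tau\bar G+\sum_iw_iG_{t_i}.$$

For a test $\varphi$ with values in $[0,1]$, let $\Pi(F)$ be its expectation on $n$ examples drawn from (2) with $\ell=(\ell_0+F)\circ T$.

**Lemma C.2** (Indistinguishability). *If $n\delta^2h^{2r}\le\delta_0^2M/k$, then every test satisfies $|\mathbb E\Pi(F_1)-\mathbb E\Pi(F_0)|\le0.01$.*

*Proof.* Fix a real $F$ and a point $t$, and put $\psi(\zeta)=\Pi(F+\zeta G_t)$. The function $G_t$ is supported in one cell and bounded by $C\delta h^r$. Since $h\le1/M$, we have $e^2k\|G_t\|_\infty\le1$ for large $W$. By Lemma B.1(iii), $\psi$ is holomorphic on $|\zeta|\le e^2k$. There, for small $\delta_0$,

$$|\psi(\zeta)|\le\big(1+C|\zeta|^2\,\mathbb E\,G_t(T(X))^2\big)^n\le\exp\big(Ck^2n\delta^2h^{2r}/M\big)\le e^k.$$

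By Cauchy's estimate, $\psi$ differs on $[-k,k]$ from its Taylor polynomial of degree $k$ by at most $e^k\sum_{i>k}e^{-2i}\le e^{-k}$. Thus (6) gives, uniformly in $F$ and $t$,

$$\Big|\partial_{G_t}\Pi(F)-\int\Pi(F+wG_t)\,\lambda(dw)\Big|\le e^{-k}.\tag{7}$$

Taking $Q=1$ in (6) shows that the total mass $|\mu_\tau|$ does not depend on $\tau$. Therefore

$$\mathbb E\Pi(F_\tau)=e^{-|\mu_0|}\sum_{u\ge0}\frac1{u!}\int\Pi\Big(\tau\bar G+\sum_{i\le u}w_iG_{t_i}\Big)\,d\mu_\tau^{\otimes u}.$$

The directional derivative is $\partial_G\Pi(F)=\mathbb E_F[\varphi\sum_{i\le n}G(T(X_i))S_i]$, where $S_i$ is the $\ell$-score of the $i$th example. These scores are uniformly bounded. We may therefore differentiate term by term and apply Fubini's theorem to $\bar G$:

$$\frac d{d\tau}\mathbb E\Pi(F_\tau)=\frac1h\int_0^D\mathbb E\Big[\partial_{G_t}\Pi(F_\tau)-\int\Pi(F_\tau+wG_t)\,\lambda(dw)\Big]dt.$$

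By (7), the absolute value is at most $Me^{-k}\le0.01$. □

**Step 5: realizing the random functions by networks.** Call a Poisson configuration *typical* if it has at most $100M$ points, at most $k+2$ in each cell, and none on a cell boundary. Each cell count is Poisson with mean at most $1$. By Markov's inequality and an exponential moment, a configuration is typical with probability at least

$$1-0.01-Me^{e-1}e^{-k-2}\ge0.98.$$

For a typical configuration, $\|F_\tau\|_*\le C\omega$, where $\omega=\delta hk^2$. Note that $\omega/\delta\le k^2/M\to0$ as $W\to\infty$, uniformly in $L$.

**Lemma C.3** (Realization). *For $\tau\in\{0,1\}$ and each typical configuration, there is a continuous piecewise affine path $(A,B)$ on $[0,D]$ with at most $103M$ knots and with states in $\mathcal K$, such that*

$$|A-A_\tau|\le2\omega,\qquad|\ell-\ell_0-F_\tau|\le C\omega h^r.$$

*For $r=2$, $A$ is constant.*

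*Proof.* Start at coordinates $(A_\tau(0),j_0(0))$, and write $E=\ell-\ell_0-F_\tau$. On entering a cell, let $v$ be the current jet of $E$. Within that cell, give $\ell^{(r-1)}$ the same jumps as $(F_\tau+Z^v)^{(r-1)}$. This uses only Poisson points and fixed knots, at most $103M$ in all.

On the cell, $E-Z^v$ is $C^{r-1}$ and has zero initial jet. Between knots, (4) gives

$$(E-Z^v)^{(r)}=\mathsf H(A,j)-\mathsf H(A_0,j_0)-\tau\Delta=\mathsf H(A,j)-\mathsf H(A_\tau,j_0),$$

$$(A-A_\tau)'=\mathsf a(A,j)-\mathsf a(A_\tau,j_0).$$

Suppose the coordinates have stayed in $U$ on $[0,t)$. With suprema over $[0,t]$, put

$$\Lambda=\omega+\|E\|_*+\sup|A-A_\tau|.$$

The difference $j-j_0$ is the jet of $F_\tau+E$. Both right sides above are therefore at most $C\Lambda$ in absolute value, with $C$ depending only on $U$ and $r$.

Integrating the first equation gives $\|E-Z^v\|_*\le Ch\Lambda$ on each cell. Since $Z^v$ has zero final jet, the jet passed to the next cell has norm at most $Ch\Lambda$. The first cell has $v=0$. Hence $\|Z^v\|_*\le Ch\Lambda$ on every cell, and so $\|E\|_*\le Ch\Lambda$. Integrating the second equation gives $|A-A_\tau|\le CD\Lambda$.

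Thus $\Lambda\le\omega+C(h+D)\Lambda$. Since $h\le D\le1/k_0$, a large $k_0$ gives $\Lambda\le2\omega$.

These estimates also hold immediately after a jump at $t$. They keep the coordinates within $C\omega$ of $(A_\tau,j_0)$, so for large $W$ the path never leaves $U$. Finally, $|E|\le h^{r-1}\|E\|_*\le C\omega h^r$. □

**Step 6: the lower bound in Theorem 3.1.** Take

$$\delta=\delta_0\min\Big\{1,\ h^{-r}\sqrt{M/(nk)}\Big\},$$

so that Lemma C.2 applies. By Lemma C.1 and the symmetry of $\mathcal K$, each path from Lemma C.3, composed with $T$, is a model in $\mathcal M_r(\mathcal K)$. By Lemma B.1(iii), the total variation between its $n$-sample law and that of $\ell_0+F_\tau$ is at most

$$C\sqrt n\,\omega h^r\le Ck^{3/2}/\sqrt M\le0.01.$$

Put $\nu^\circ=s(A_0+\delta/4)\circ T$. For large $W$ we have $2\omega\le\delta/8$. By (5), the realized models satisfy $\nu\le\nu^\circ-2c\delta$ everywhere when $\tau=0$, and $\nu\ge\nu^\circ+2c\delta$ everywhere when $\tau=1$.

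Suppose an estimator has error at most $c\delta$ with probability at least $3/4$ under every model. The test

$$\varphi=\mathbf 1\{P_X(\hat\nu>\nu^\circ)>1/2\}$$

returns $\tau$ whenever the estimator succeeds. Hence $\mathbb E\Pi(F_1)\ge0.98\cdot0.74$ and $\mathbb E\Pi(F_0)\le0.26+0.02$, contradicting Lemma C.2. Since $h\asymp1/N$, $M\asymp m$ and $k\asymp\log W$, the lower bound follows. □

**Proof of Proposition 4.1.** Apply Lemma C.3 to the empty configuration for $\tau=0$ and $\tau=1$, with $\delta=\delta_0\min\{1,h^{-r}/\sqrt n\}$. Lemma C.1 places both pairs $(A,B)$ on one trunk. Their functions $\ell$ differ by at most $C\delta h^r$, so their sample laws are within total variation $C\delta_0<1/2$. Their evidence is separated as in Step 6, and the same test gives the result. □

# D FULL PROOFS: FIXED TRUTHS

**Lemma D.1.** *Let $Q\ge2$ and $q\ge1$ be integers, let $\phi,\Omega\in\mathbb R$, and let $u\in[0,1)$ be a random variable. A ReLU network of width $6Q$ and depth $q+1$ computes $\cos(\phi+\Omega u)$ within $\Omega^2Q^{-2q}$, outside an event of arbitrarily small probability.*

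*Proof.* Let $u_j$ be $u$ truncated to $j$ digits in base $Q$, and let $\rho_j=u-u_j$. Put

$$\mathbf w_j=e^{i(\phi+\Omega u_j)}(1,\rho_j)\in\mathbb C^2=\mathbb R^4.$$

If the $j$th digit is $l$, then $\mathbf w_j=T_{j,l}\mathbf w_{j-1}$, where

$$T_{j,l}(v_1,v_2)=e^{i\Omega lQ^{-j}}\big(v_1,\ v_2-lQ^{-j}v_1\big)$$

is linear. For every $l$, the real coordinates of $T_{j,l}\mathbf w_{j-1}$ lie in $[-1,1]$.

Layer $j$ carries $\rho_{j-1}$ and computes the steps $\mathbf 1\{\rho_{j-1}\ge lQ^{-j}\}$ for $1\le l<Q$. Each step uses two ReLUs that form a ramp of length $\epsilon$ to the left of the threshold. All steps are exact unless $u\in(v-\epsilon,v)$ for some $v\in Q^{-q}\mathbb Z$. These exceptional sets decrease to the empty set as $\epsilon\downarrow0$. Outside them, $\rho_j$ and the digit indicators $I_{j,l}$ are affine functions of layer $j$.

Layer $j+1$ also computes, coordinatewise, the $4Q$ units

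$$\big(T_{j,l}\mathbf w_{j-1}+2I_{j,l}-1\big)_+,\qquad0\le l<Q.$$

Their sum over $l$ is $\mathbf w_j+1$. Since $\mathbf w_0$ is affine in $u$, induction shows that $\mathbf w_q$ is an affine function of layer $q+1$. Output

$$\operatorname{Re}\big[e^{i(\phi+\Omega u_q)}(1+i\Omega\rho_q)\big].$$

Its error is at most $\Omega^2\rho_q^2/2$. □

**Proof of Theorem 3.2.** The map $f:\mathbb R\to\mathbb R$ is an analytic diffeomorphism, so $B^\dagger$ is a real-analytic function of $(A,B,\tilde A)\in\mathbb R^3$. Multiply that function by a cutoff of Gevrey order $2$ which equals $1$ on $[-R,R]^3$ and is supported in $(-2R,2R)^3$. The Fourier coefficients of the periodized product satisfy

$$|c_{\mathbf k}|\le Ce^{-c|\mathbf k|^{1/2}},\qquad\mathbf k\in\mathbb Z^3.$$

Keeping $|\mathbf k|\le C(L\log W)^2$ leaves $O((L\log W)^6)$ terms and an error $O(W^{-2L})$. The real part of each term is $|c_{\mathbf k}|\cos(\phi+\Omega u)$, where $u\in[0,1)$ is affine in $(A,B,\tilde A)$ and $|\Omega|\le C(1+|\mathbf k|)$.

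Use $L_1$ layers to compute $\theta$ and $\tilde A$. Apply Lemma D.1 to all terms in parallel, with

$$q=L-L_1-2,\qquad Q=\big\lfloor cW/(L\log W)^6\big\rfloor.$$

Use the last layer to clip the sum to $[-R,R]$, and call the result $\tilde B$. Three further units per layer carry $\gamma$, $\bar\alpha$ and $\tilde A$, shifted by $R$.

Since $\sum|c_{\mathbf k}|(1+|\mathbf k|)^2<\infty$, we have $|\tilde B-B^\dagger|\le CQ^{-2q}$ outside an event of arbitrarily small probability. On that event the difference is at most $2R$. Hence $\|\tilde\ell-\ell\|_{L^2(P_X)}\le CQ^{-2q}$, and Lemma B.1(iii) gives the Hellinger bound. □

**Lemma D.2.** *Any two models in $\mathcal M_2$ satisfy $\|\tilde\ell-\ell\|_1\ge cV^3N^{-2}|\tilde\nu-\nu|$, where $V$ is computed from $B$.*

*Proof.* Put $\epsilon=g(A)-g(\tilde A)$, so that $|\epsilon|\asymp|\tilde\nu-\nu|$. Let $\Phi(B)=f^{-1}(f(B)+\epsilon)$. Then $\tilde\ell-\ell=f(\tilde B)-f(\Phi(B))$, so $|\tilde\ell-\ell|\ge c|\tilde B-\Phi(B)|$. With $\chi$ from (3),

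$$\Phi''(B)=\frac{f'(B)^2}{f'(\Phi(B))}\big(\chi(\Phi(B))-\chi(B)\big).$$

Because $\chi'>0$, this has constant sign and magnitude at least $c|\epsilon|$ on $[-R,R]$.

Take a line in the coordinate direction that attains $V$. It splits into at most $2eN$ intervals on which both networks are affine. Consider one of length $h_i$, on which $B$ has slope $b_i$. There the second differences of $\tilde B-\Phi(B)$ with step $h_i/3$ have magnitude at least $c|\epsilon|b_i^2h_i^2$. Integrating them over the first third of the interval shows that $|\tilde B-\Phi(B)|$ has integral at least $c|\epsilon|b_i^2h_i^3$ on the interval. By the power-mean inequality,

$$\sum_ib_i^2h_i^3\ge(2eN)^{-2}\Big(\sum_i|b_i|^{2/3}h_i\Big)^3.$$

Average over parallel lines and apply Jensen's inequality. □

**Proof of Theorem 3.3.** Part (a) combines Lemmas B.2 and D.2.

For (b), first let $n\ge N^{4+\xi}$. In the stated regime $L^2m\log W=N^{o(1)}$, so $\eta_n=o(N^{-2})$. After padding, $\theta$ belongs to $\mathcal M_2$. By Lemma D.2, every alternative satisfies $\|\tilde\ell-\ell\|_1\ge c\varepsilon V^3N^{-2}$. Reject $\theta$ when the maximum likelihood estimate $\hat\ell$ is farther from $\ell$ than half this distance. By Lemma B.2, both error probabilities are eventually at most $1/(4n)$.

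Now let $n\le N^{4-\xi}$, and take the constant $\tilde A$ with $s(\tilde A)=\nu+\varepsilon$. For small $\varepsilon$ the range conditions of Theorem 3.2 hold. That theorem gives an alternative in $\mathcal M_2$ at Hellinger distance at most $N^{-2+o(1)}$. The two sample laws are within total variation $\sqrt{2n}\,N^{-2+o(1)}$, which tends to $0$. □

# E FULL PROOFS: EXTENSIONS

**Proof of Corollary 3.4.** The proof of Theorem 3.1 uses the likelihood only through Lemma B.1. From the heads it uses four facts:

- $\ell$ is smooth in $(A,B)$ and strictly monotone in $B$.
- The target is a smooth function of $A$ with positive derivative.
- The chart of Step 1 exists.
- For the upper bound, $\mathcal K$ is regular.

*Multivariate DER.* The scalar heads are unchanged. With location $\mu$, degrees of freedom $\nu_t$ and $\Sigma=e^\ell S$, the density is proportional to

$$(\det\Sigma)^{-1/2}\big(1+(y-\mu)^\top\Sigma^{-1}(y-\mu)\big)^{-(\nu_t+p)/2}.$$

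Let $\vartheta=(\mu,\nu_t,\Sigma)$ range over a compact convex set. Then $\ell=\log(\operatorname{tr}\Sigma/p)$ is Lipschitz in $\vartheta$.

The mode determines $\mu$, the tail exponent determines $\nu_t$, and the ratio $p(y)/p(\mu)$ then determines $\Sigma$. Location scores are odd about $\mu$ and linearly independent. The $\Sigma$-scores are even and bounded, and the $\nu_t$-score is even and unbounded. If the score in a symmetric direction $\dot\Sigma$ vanishes identically, its value at $y=\mu$ gives $\operatorname{tr}(\Sigma^{-1}\dot\Sigma)=0$, and its remaining quadratic form gives $\dot\Sigma=0$. So $(*)$ proves Lemma B.1(i).

Part (ii) follows from a uniform tail bound $C(1+|y|)^{-p-c}$ and the logarithmic bound on scores. The proof of (iii) applies with the quadratic form in place of $u$ and with the corresponding exponents.

*Presence-only data.* Take $\ell=\operatorname{logit}(\sigma(A)\sigma(B))$. Parts (i) and (ii) of Lemma B.1 are immediate for the Bernoulli family. Part (iii) follows as before from

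$$\frac{p_{\ell+\zeta}(y)}{p_\ell(y)}=e^{y\zeta}\Big(\frac{1+e^{\ell}e^{\zeta}}{1+e^\ell}\Big)^{-1}.$$

The derivatives of $\ell$ are related by a triangular diffeomorphism to those of $\log\sigma(A)+\log\sigma(B)$. For $f=\log\sigma$ we have $f'>0$ and $-f''/f'^2=e^B$, which has positive derivative. The $r=2$ arguments of Proposition 3.1 and Step 1 therefore apply. □
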